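# NUMERICAL VERIFICATION OF OPTIMALITY CONDITIONS: A SHORT PROOF BY SLOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a control-constrained tracking problem with Tikhonov term for a monotone semilinear elliptic equation in two or three dimensions. Suppose that the second derivative of the Lagrangian is coercive at a finite element solution and that two computable inequalities hold. A theorem of Rösch and Wachsmuth then provides exactly one nearby local minimizer of the continuous problem, together with the sufficient second-order condition and quadratic growth. We derive these conclusions from one exact identity and one perturbation estimate, without Taylor expansions. One coefficient in the existence test of the original preprint is incorrect. We recover that test with this coefficient replaced and all others unchanged.

**1. Introduction.** This paper deals with the problem (P) of minimizing

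$$J(y,u):=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

under the state equation

$$Ay+f(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.2}$$

and the constraint

$$u\in U_{ad}:=\{u\in L^2(\Omega):a\le u\le b\text{ a.e.}\}. \tag{1.3}$$

Here $\nu>0$, $y_d\in L^2(\Omega)$, and $a\le b$ are real numbers. The other data are specified below.

Problem (P) is in general nonconvex, and its sufficient optimality conditions refer to an unknown solution. Mittelmann [10] tested such conditions for discretized problems. Rösch and Wachsmuth [11] showed how a computation on a single mesh can verify them for the continuous problem. Their main result comprises the existence of a nearby local minimizer (Theorem 7.1), coercivity and uniqueness (Theorem 7.4), and quadratic growth (Theorem 7.5). They treated more general problems in [12]. Akindeinde and Wachsmuth [3] and Akindeinde [2] continued this work with an error analysis for the Hessian. Ahmad Ali, Deckelnick and Hinze [1] gave a test for global optimality of a stationary point. Fuica and Jork [6] obtained quantitative second-order conditions for problems without Tikhonov term.

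Our aim is a simpler proof of the main result of [11]. The original proof expands the Lagrangian twice, estimates the remainders, and performs three separate perturbation arguments for its second derivative. We write differences of gradients exactly by means of slopes (difference quotients). They turn out to be given by quadratic forms of the same type as the second derivative. Hence a single estimate, Lemma 6.1, serves for existence, coercivity, uniqueness and growth. The proof needs no discretization error of objective values, no Taylor remainder, and no second derivative of the control-to-state map.

The tools are known. Slopes are common in verified computing, see Krawczyk and Neumaier [9], and averaged derivatives also occur in [1, 11]. Minimization over a ball is taken from [11]. Excluding its boundary by a sign condition is a standard device for variational inequalities [8], and the resulting test is of Newton–Kantorovich type. The symmetric case $q_1=q_2$ of Lemma 6.1 corresponds to the computation in [11, Theorem 7.4]. Our observation is that the nonsymmetric case costs nothing more and replaces the other two perturbation arguments and both expansions.

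All numbering and all corrections concerning [11] refer to its preprint version. We have not compared it with the journal version.

Sections 2 and 3 describe the continuous and the discrete problem. The identity is derived in Section 4, the residuals are bounded in Section 5, and the perturbation estimate follows in Section 6. Section 7 contains the main theorem. In Section 8 we translate it into the constants of [11], and Section 9 revisits the example given there.

**Assumptions.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. The space $V=H_0^1(\Omega)$ carries the full $H^1$-norm, and $I_s$ is a constant with $\|z\|_{L^s}\le I_s\|z\|_{H^1}$ on $V$.

**(A1)** The bounded domain $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a convex polytope or has a $C^{1,1}$ boundary. We have $Ay=-\sum_{i,j}\partial_i(a_{ij}\partial_jy)+c_0y$ with $a_{ij}=a_{ji}\in C^{0,1}(\bar\Omega)$ and $c_0\in L^\infty(\Omega)$. For some $\delta_0,\delta_1>0$,

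$$\delta_0\|y\|_{H^1}^2\le\langle Ay,y\rangle,\qquad \langle Ay,z\rangle\le\delta_1\|y\|_{H^1}\|z\|_{H^1}\qquad\forall y,z\in V.$$

**(A2)** The function $f\in C^2(\mathbb R)$ satisfies $f(0)=0$ and $f'\ge0$, and $f''$ is locally Lipschitz continuous.

We quote two textbook facts. First, $A^{-1}$ maps $L^2(\Omega)$ boundedly into $H^2(\Omega)\subset C(\bar\Omega)$, see [7]. Second, for $u\in U_{ad}$ equation (1.2) has a unique weak solution $y_u\in V\cap L^\infty(\Omega)$, and $\|y_u\|_{L^\infty}\le M$ with $M$ independent of $u$, see [8, 13].

**2. Optimality conditions.** For $u\in U_{ad}$, let the adjoint state $p_u\in V$ solve $Ap_u+f'(y_u)p_u=y_u-y_d$. Put

$$j(u):=J(y_u,u),\qquad F(u):=\nu u+p_u .$$

A control $\hat u\in U_{ad}$ is *stationary* if it satisfies the first-order condition

$$(F(\hat u),u-\hat u)\ge0\qquad\forall u\in U_{ad}. \tag{2.1}$$

Local minimizers are understood in the sense of $L^2(\Omega)$. They are stationary by Lemma 4.2 below.

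The Lagrangian $L(y,u,p)=J(y,u)-\langle Ay+f(y)-u,p\rangle$ has the second derivative

$$L''(y,u,p)(z,v)^2=\nu\|v\|^2+\big((1-f''(y)p)z,z\big).$$

(The term with $f''$ is misprinted with the opposite sign in [11, (2.8)].) The sufficient second-order condition (SSC) holds at $u$ with constant $\delta'>0$ if

$$L''(y_u,u,p_u)(z,v)^2\ge\delta'\|v\|^2 \tag{2.2}$$

for all $(z,v)\in V\times L^2(\Omega)$ with $Az+f'(y_u)z=v$.

**3. The discrete problem.** We use the discretization of [11], with a fixed $0<h<1$.

**(A3)** The space $V_h\subset V\cap C(\bar\Omega)$ is finite-dimensional. For each $z\in V\cap H^2(\Omega)$ there is $i_hz\in V_h$ with

$$\|z-i_hz\|\le c_1h^2\|z\|_{H^2},\qquad\|z-i_hz\|_{H^1}\le c_2h\|z\|_{H^2}.$$

**(A4)** Up to a null set, $\Omega$ is partitioned into open cells $T$ of diameter at most $h$. The set $U_{ad}^h$ consists of the cellwise constant functions in $U_{ad}$.

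The residuals of a triple $(\tilde y,\tilde u,\tilde p)$ are the functionals

$$\tilde R_y:=\tilde u-A\tilde y-f(\tilde y),\qquad\tilde R_p:=\tilde y-y_d-A\tilde p-f'(\tilde y)\tilde p\qquad\text{in }V^*.$$

**(A5)** The triple $(\bar y_h,\bar u_h,\bar p_h)\in V_h\times U_{ad}^h\times V_h$ solves the discrete optimality system. That is, its residuals $R_y,R_p$ vanish on $V_h$, and

$$(\nu\bar u_h+\bar p_h,u_h-\bar u_h)\ge0\qquad\forall u_h\in U_{ad}^h. \tag{3.1}$$

Moreover, $\bar p_h\in W^{1,\infty}(\Omega)$, and there is $\delta>0$ such that

$$L''(\bar y_h,\bar u_h,\bar p_h)(z,v)^2\ge\delta\|v\|^2 \tag{3.2}$$

for all $(z,v)\in V\times L^2(\Omega)$ with $Az+f'(\bar y_h)z=v$.

In [11], condition (3.2) is written for $v\in U_{ad}$ but applied to arbitrary $v\in L^2(\Omega)$. We have stated it as it is used.

Let $\tilde M:=\max(M,\|\bar y_h\|_{L^\infty})$, and let $c_f,c_{f'},c_{f''}$ be Lipschitz constants of $f,f',f''$ on $[-\tilde M,\tilde M]$. We abbreviate

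$$P:=\|\bar p_h\|_{L^\infty},\qquad K:=1+c_{f'}P,\qquad D:=\|\bar y_h-y_d\|,$$

$$q_h:=f'(\bar y_h),\qquad m_h:=1-f''(\bar y_h)\bar p_h,\qquad B_r:=\{u\in U_{ad}:\|u-\bar u_h\|\le r\}.$$

The plan is to show that, for suitable $r$, the gradient $F$ points outward where $\|u-\bar u_h\|=r$ and is strongly monotone on $B_r$.

**4. State and adjoint equation.** Let $\mathcal Q:=\{q\in L^\infty(\Omega):0\le q\le c_f\}$. For $q\in\mathcal Q$, the Lax–Milgram lemma provides the symmetric operator $G_q:=(A+q)^{-1}:V^*\to V$, of norm at most $1/\delta_0$. With $c_L:=I_2/\delta_0$ and a constant $c_M$ independent of $q$, we have for $w\in L^2(\Omega)$

$$\|G_qw\|\le\|G_qw\|_{H^1}\le c_L\|w\|,\qquad\|G_qw\|_{H^2}\le c_M\|w\|. \tag{4.1}$$

The last bound follows from $AG_qw=w-qG_qw$. Applying $A+q$ to both sides verifies the resolvent formula

$$G_qw-G_{\tilde q}w=G_q\big((\tilde q-q)G_{\tilde q}w\big),\qquad q,\tilde q\in\mathcal Q. \tag{4.2}$$

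For $g\in\{f,f'\}$, the *slope* is defined pointwise by

$$g[y,\tilde y]:=\int_0^1g'\big(\tilde y+t(y-\tilde y)\big)\,dt .$$

Thus $g(y)-g(\tilde y)=g[y,\tilde y](y-\tilde y)$ and $g[y,y]=g'(y)$. If $|y|,|\tilde y|\le\tilde M$, then $f[y,\tilde y]\in\mathcal Q$ and $|f'[y,\tilde y]|\le c_{f'}$.

LEMMA 4.1. *Let $u\in U_{ad}$. Let $(\tilde y,\tilde u,\tilde p)\in V\times L^2(\Omega)\times V$ satisfy $|\tilde y|\le\tilde M$ and $\tilde p\in L^\infty(\Omega)$. Put*

$$q_1:=f[y_u,\tilde y],\qquad q_2:=f'(y_u),\qquad m:=1-f'[y_u,\tilde y]\,\tilde p. \tag{4.3}$$

*Then*

$$y_u-\tilde y=G_{q_1}(u-\tilde u+\tilde R_y),\qquad p_u-\tilde p=G_{q_2}\big(m(y_u-\tilde y)+\tilde R_p\big). \tag{4.4}$$

*Proof.* We have $(A+q_1)(y_u-\tilde y)=u-A\tilde y-f(\tilde y)=u-\tilde u+\tilde R_y$ and

$$(A+q_2)(p_u-\tilde p)=y_u-\tilde y-\big(f'(y_u)-f'(\tilde y)\big)\tilde p+\tilde R_p=m(y_u-\tilde y)+\tilde R_p.\qquad\square$$

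For a triple $(y_{\tilde u},\tilde u,p_{\tilde u})$ with $\tilde u\in U_{ad}$, both residuals vanish. This gives the standard properties of $j$.

LEMMA 4.2. *The functional $j$ is weakly sequentially lower semicontinuous on $U_{ad}$. Along a segment $u_t=u+tv$ in $U_{ad}$, the maps $t\mapsto y_{u_t}\in V$ and $t\mapsto j(u_t)$ are of class $C^1$, with derivatives $G_{f'(y_{u_t})}v$ and $(F(u_t),v)$.*

*Proof.* A weakly convergent sequence of controls converges strongly in $V^*$. By (4.4), the states converge in $V$. This proves the first claim.

By (4.4), $(y_{u_\tau}-y_{u_t})/(\tau-t)=G_qv$ with $q=f[y_{u_\tau},y_{u_t}]$. This slope tends to $f'(y_{u_t})$ in $L^2(\Omega)$ as $\tau\to t$. The map $q\mapsto G_qv$ is continuous from $\mathcal Q\subset L^2(\Omega)$ to $V$, by (4.2) and $G_{\tilde q}v\in L^\infty(\Omega)$. This gives the derivative of the state. The chain rule and the symmetry of $G_q$ give that of $j$. $\square$

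**5. Finite element residuals.** We begin with the arguments of Céa and Aubin–Nitsche [4], in a form that covers both equations. Put

$$\gamma:=\delta_1c_2+c_fc_1,\qquad c_{H^1}:=\gamma/\delta_0,\qquad c_{L^2}:=\gamma c_{H^1}c_M .$$

LEMMA 5.1. *Let $w\in V\cap H^2(\Omega)$, $w_h\in V_h$ and $q_0\in\mathcal Q$. If $R:=(A+q_0)(w-w_h)$ vanishes on $V_h$, then*

$$\|w-w_h\|_{H^1}\le c_{H^1}h\|w\|_{H^2},\qquad\|G_qR\|\le c_{L^2}h^2\|w\|_{H^2}\quad\forall q\in\mathcal Q.$$

*Proof.* For $\varphi\in V\cap H^2(\Omega)$, assumption (A3) gives

$$|\langle R,\varphi\rangle|=|\langle R,\varphi-i_h\varphi\rangle|\le\gamma h\|w-w_h\|_{H^1}\|\varphi\|_{H^2}.$$

For the first claim, take $\varphi=w$ and use $\delta_0\|w-w_h\|_{H^1}^2\le\langle R,w-w_h\rangle=\langle R,w\rangle$. For the second, take $\varphi=G_qg$ with $\|g\|=1$ and use $(G_qR,g)=\langle R,G_qg\rangle$. $\square$

Let $y^h:=y_{\bar u_h}$ and $p^h:=G_{q_h}(\bar y_h-y_d)$. Fix $c_S,c_p$ with $\|y_u\|_{H^2}\le c_S\|u\|$ on $U_{ad}$ and $\|p^h\|_{H^2}\le c_pD$. Since $y_u=G_{f[y_u,0]}u$, one may always take $c_S=c_p=c_M$. Define

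$$\xi:=c_{H^1}c_S\|\bar u_h\|\,h,\qquad\eta_y:=c_{L^2}c_S\|\bar u_h\|\,h^2,\qquad\eta_p:=c_{L^2}c_pD\,h^2 .$$

COROLLARY 5.2. *For all $q\in\mathcal Q$ we have $\|G_qR_y\|\le\eta_y$ and $\|G_qR_p\|\le\eta_p$. For $u\in B_r$,*

$$\|y_u-\bar y_h\|_{H^1}\le c_Lr+\xi,\qquad\|y_u-\bar y_h\|\le c_Lr+\eta_y,\qquad\|p_u-\bar p_h\|\le Kc_L(c_Lr+\eta_y)+\eta_p. \tag{5.1}$$

*Proof.* Apply Lemma 5.1 to $R_y=(A+f[y^h,\bar y_h])(y^h-\bar y_h)$ and to $R_p=(A+q_h)(p^h-\bar p_h)$. This gives the residual bounds and $\|y^h-\bar y_h\|_{H^1}\le\xi$. Since $\|y_u-y^h\|_{H^1}\le c_Lr$ by (4.4), the first bound in (5.1) follows. The other two are read off from (4.4) for the discrete triple, where $|m|\le K$. $\square$

The variational inequality is treated by cell averages, as in Falk [5]. Following [11], let $T_h^i$ be the union of the cells on which $\nu\bar u_h+\bar p_h$ takes both signs. Put

$$\eta_u:=\tfrac12|T_h^i|^{1/2}\|\nabla\bar p_h\|_{L^\infty}\,h .$$

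LEMMA 5.3. *For $u\in U_{ad}$ and $v=u-\bar u_h$ we have $(\nu\bar u_h+\bar p_h,v)\ge-\eta_u\|v\|$.*

*Proof.* Let $g=\nu\bar u_h+\bar p_h$, and let $g_T$ be its mean over a cell $T$. Varying $u_h$ on $T$ alone in (3.1) shows that $g_Tv\ge0$ a.e. on $T$. If $g$ has only one sign on $T$, this implies $gv\ge0$ there.

On the other cells we use $gv\ge(g-g_T)v$. The extension of $\bar p_h$ by zero has Lipschitz constant $\|\nabla\bar p_h\|_{L^\infty}$. Hence $g|_T$ differs from the midpoint $c$ of its range by at most $\frac12h\|\nabla\bar p_h\|_{L^\infty}$. Since $\|g-g_T\|_{L^2(T)}\le\|g-c\|_{L^2(T)}$, the Cauchy–Schwarz inequality on $T_h^i$ completes the proof. $\square$

**6. Estimation of the gradient.** For $q_1,q_2\in\mathcal Q$ and $m\in L^\infty(\Omega)$, consider the quadratic form

$$Q(v):=\nu\|v\|^2+(m\,G_{q_1}v,G_{q_2}v),\qquad v\in L^2(\Omega).$$

Condition (3.2) says that $Q(v)\ge\delta\|v\|^2$ for the coefficients $(q_h,q_h,m_h)$. Let $\|g\|_*$ denote either of the two norms

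$$c_L^2I_3^2\|g\|_{L^3}\qquad\text{or}\qquad c_L^2I_4^2\|g\|.$$

In both cases, Hölder's inequality and (4.1) give

$$|(g\,G_qv,G_{\tilde q}w)|\le\|g\|_*\|v\|\|w\|,\qquad q,\tilde q\in\mathcal Q. \tag{6.1}$$

LEMMA 6.1. *For all $v\in L^2(\Omega)$,*

$$Q(v)\ge\Big(\delta-\|m-m_h\|_*-Kc_L\big(\|q_1-q_h\|_*+\|q_2-q_h\|_*\big)\Big)\|v\|^2 .$$

*Proof.* Put $z_i=G_{q_i}v$ and $z=G_{q_h}v$. By (4.2) and symmetry,

$$\begin{aligned}(mz_1,z_2)-(m_hz,z)&=((m-m_h)z_1,z_2)+(z_1-z,m_hz_2)+(z_2-z,m_hz)\\&=((m-m_h)z_1,z_2)+\big((q_h-q_1)z,G_{q_1}(m_hz_2)\big)+\big((q_h-q_2)z,G_{q_2}(m_hz)\big).\end{aligned}$$

Apply (6.1) to each term, noting that $\|m_hz_2\|$ and $\|m_hz\|$ are at most $Kc_L\|v\|$. Then use (3.2). $\square$

We apply this lemma first between an admissible control and the discrete triple, and then between two admissible controls. The results involve the computable quantities

$$\Lambda:=c_{f''}P+3Kc_Lc_{f'},\qquad\varepsilon:=\eta_u+Kc_L\eta_y+\eta_p,$$

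$$\omega(r):=\tfrac12\Lambda c_L^2I_3^3(c_Lr+\xi),\qquad\delta'(r):=\delta-c_L^2I_4^2\big(\Lambda(c_Lr+\eta_y)+c_{f'}\eta_p\big). \tag{6.2}$$

COROLLARY 6.2. *Let $u\in U_{ad}$, $v=u-\bar u_h$ and $r=\|v\|$. Then*

$$\begin{aligned}(F(u),v)&\ge(\delta-\omega(r))r^2-(\eta_u+Kc_L\eta_y)r+\langle R_p,G_{f'(y_u)}v\rangle\\&\ge(\delta-\omega(r))r^2-\varepsilon r.\end{aligned} \tag{6.3}$$

*Proof.* Take the coefficients (4.3) for the discrete triple. Inserting the first identity of (4.4) into the second yields

$$(F(u),v)=Q(v)+(\nu\bar u_h+\bar p_h,v)+(m\,G_{q_1}R_y,G_{q_2}v)+\langle R_p,G_{q_2}v\rangle .$$

By Lemma 5.3 and Corollary 5.2, the last three terms are at least $-\eta_ur$, $-Kc_L\eta_yr$ and $-\eta_pr$. With $e=y_u-\bar y_h$, the definition of the slopes gives pointwise

$$|q_1-q_h|\le\tfrac12c_{f'}|e|,\qquad|q_2-q_h|\le c_{f'}|e|,\qquad|m-m_h|\le\tfrac12c_{f''}P|e|.$$

Hence $Q(v)\ge(\delta-\frac12\Lambda\|e\|_*)r^2$ by Lemma 6.1. For the $L^3$-version of $\|\cdot\|_*$, (5.1) gives $\frac12\Lambda\|e\|_*\le\omega(r)$. $\square$

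COROLLARY 6.3. *Inequality (2.2) holds at every $u\in B_r$ with $\delta'=\delta'(r)$. Moreover,*

$$(F(u)-F(\tilde u),u-\tilde u)\ge\delta'(r)\|u-\tilde u\|^2\qquad\forall u,\tilde u\in B_r. \tag{6.4}$$

*Proof.* Take the coefficients (4.3) for the triple $(y_{\tilde u},\tilde u,p_{\tilde u})$, and put $E=c_Lr+\eta_y$. By (5.1), every convex combination of $y_u$ and $y_{\tilde u}$ has $L^2$-distance at most $E$ from $\bar y_h$. Therefore $\|q_i-q_h\|\le c_{f'}E$ for $i=1,2$, and

$$\|m-m_h\|\le\big\|f'[y_u,y_{\tilde u}](p_{\tilde u}-\bar p_h)\big\|+\big\|(f'[y_u,y_{\tilde u}]-f''(\bar y_h))\bar p_h\big\|\le c_{f'}(Kc_LE+\eta_p)+c_{f''}PE .$$

The $L^2$-version of Lemma 6.1 gives $Q(v)\ge\delta'(r)\|v\|^2$ for all $v$. For $\tilde u=u$, this is (2.2). For $v=u-\tilde u$, it is (6.4), since (4.4) with zero residuals gives $Q(v)=(F(u)-F(\tilde u),v)$. $\square$

**7. The verification theorem.** We can now prove the main result.

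THEOREM 7.1. *Assume (A1)–(A5), and let $r>0$.*

(i) *If $(\delta-\omega(r))\,r>\varepsilon$, then (P) has a local minimizer $\hat u$ with $\|\hat u-\bar u_h\|<r$. It is stationary, and its state and adjoint state satisfy (5.1).*

(ii) *If $\delta'(r)>0$, then (SSC) holds with constant $\delta'(r)$ at every $u\in B_r$. The set $B_r$ contains at most one stationary control, and hence at most one local minimizer. If $\hat u\in B_r$ is stationary, then*

$$j(u)-j(\hat u)\ge\tfrac12\delta'(r)\|u-\hat u\|^2\qquad\forall u\in B_r. \tag{7.1}$$

*Proof.* (i) The set $B_r$ is nonempty and weakly sequentially compact. By Lemma 4.2, $j$ attains its minimum over $B_r$ at some $\hat u$. Differentiating along the segment from $\hat u$ to $\bar u_h$ gives $(F(\hat u),\hat u-\bar u_h)\le0$. By (6.3), this excludes $\|\hat u-\bar u_h\|=r$. So $\hat u$ is a local minimizer of (P).

(ii) Corollary 6.3 gives (SSC). Let $\hat u\in B_r$ be stationary, $u\in B_r$ and $v=u-\hat u$. By (2.1) and (6.4),

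$$(F(\hat u+tv),v)\ge t\,\delta'(r)\|v\|^2,\qquad0\le t\le1 .$$

Integration over $t$ gives (7.1). If $u$ is stationary as well, then $(F(u),v)\le0$, and the case $t=1$ forces $v=0$. $\square$

**8. The original constants.** The proof is complete. It remains to check that the tests of [11] lead to the same conclusions. With

$$d_0:=Kc_{f'}c_L^2I_4^2,\qquad\beta:=c_{f''}PI_3^3,\qquad c_y:=c_p(\delta_1c_{H^1}+c_fc_{L^2}),$$

the constants printed there read, in our notation,

$$\begin{aligned}a_1h^2&=\eta_y(D+\tfrac12\eta_y)+c_yc_SD\|\bar u_h\|h^2+\tfrac23\beta\xi^3/h,\qquad&a_2&=|T_h^i|^{1/2}\|\bar p_h\|_{W^{1,\infty}},\\a_3h^2&=c_yc_SDh^2+d_0\xi\eta_y/h,&a_4&=d_0c_L^2+\tfrac23\beta c_L^3,\\a_5h&=d_0c_L(2\xi+\tfrac12\eta_y/h),\end{aligned}$$

$$c_rr+c_hh^2=c_L^2I_4^2\Big(\big(c_{f''}P+Kc_{f'}(c_L+2/\delta_0)\big)(c_Lr+\eta_y)+c_{f'}\eta_p\Big).$$

The test for coercivity, uniqueness and growth in [11] is $r<(\delta-c_hh^2)/c_r$. The test for existence is

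$$\pi(r):=-a_4r^3+(\delta-a_5h)r^2-(a_2h+a_3h^2)r-a_1h^2>0 .$$

REMARK 8.1. With the printed $a_3$, the existence test is false. Take $A=-\Delta$, $f=0$, $y_d=1$, $[a,b]=[-1,1]$ and $V_h=\{0\}$. Then (A3) holds with $c_1=h^{-2}$ and $c_2=h^{-1}$, and the zero triple satisfies (A5) with $\delta=\nu$. The Lipschitz constants of $f,f',f''$ may be chosen arbitrarily small. As they tend to zero, $\pi(r)$ tends to $\nu r^2-Chr$ with $C>0$ independent of $h$. The test would thus place the only local minimizer of this strictly convex problem within $2Ch/\nu$ of zero, for every $h$. But zero is not stationary, since $F(0)=-G_01\ne0$.

The derivation of $\pi$ in [11] loses three things: the factors $c_1,c_2$ in Lemma 6.3, the term $y^h-\bar y_h$ in Lemma 6.5, and the factor $\frac12$ in front of $L''$ in Lemma 6.6. Restoring them, with $\tilde c_y:=c_p(\delta_1c_2c_{H^1}+c_fc_1c_{L^2})$, turns $\pi$ into

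$$\begin{aligned}\tilde\pi(r):={}&\tfrac12\Big((\delta-a_5h)r^2-d_0c_L^2r^3-d_0\xi\eta_yr/h-K\eta_y(2c_Lr+\eta_y)\Big)-\tfrac23\beta\big(c_L^3r^3+\xi^3/h\big)\\&-a_2hr-\eta_y(D+\tfrac12\eta_y)-\tilde c_yc_SD(\|\bar u_h\|+r)h^2 .\end{aligned}$$

We cover both repairs: changing $a_3$ alone, which keeps the full $\delta$, and passing to $\tilde\pi$.

COROLLARY 8.2. *Assume (A1)–(A5), and let $r>0$.*

(a) *If $r<(\delta-c_hh^2)/c_r$, then Theorem 7.1(ii) applies, and $\delta'(r)\ge\delta-c_rr-c_hh^2$.*

(b) *If $\pi(r)>0$ with $a_3$ replaced by $a_3^*:=\frac32c_{L^2}(c_pD+Kc_Lc_S\|\bar u_h\|)$, then (P) has a local minimizer $\hat u$ with $\|\hat u-\bar u_h\|<\frac23r$.*

(c) *If $\tilde\pi(r)>0$, then (P) has a local minimizer $\hat u$ with $\|\hat u-\bar u_h\|<r$.*

*Proof.* Decreasing $I_2$ or $I_3$ only weakens the hypotheses and strengthens the bound in (a). As $\|z\|_{L^3}^3\le\|z\|\|z\|_{L^4}^2$, we may take $I_2\le1$ and $I_3^3\le I_4^2$, here and in (6.2).

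(a) This follows from $3c_L\le c_L+2/\delta_0$.

(b) We have $\Lambda c_L^2I_3^3\le\beta c_L^2+3d_0c_L$. Together with Young's inequality $(c_Lr)^2\xi\le\frac23(c_Lr)^3+\frac13\xi^3$, this gives

$$r^2\omega(\tfrac23r)\le a_4r^3+a_5hr^2+\tfrac16\beta\xi^3. \tag{8.1}$$

Moreover, $\frac16\beta\xi^3\le a_1h^2$ and $\frac32\varepsilon\le a_2h+a_3^*h^2$. The hypothesis therefore implies $(\delta-\omega(\frac23r))r^2>\frac32\varepsilon r$. So Theorem 7.1(i) applies with radius $\frac23r$.

(c) Let $u=\bar u_h+v\in U_{ad}$ with $\|v\|=r$. Apply the first line of (6.3) at $\bar u_h+tv$, divide by $t$, and integrate over $(0,1)$. Since $\omega$ is affine, Lemma 4.2 gives

$$j(u)-j(\bar u_h)\ge\tfrac12\big(\delta-\omega(\tfrac23r)\big)r^2-(\eta_u+Kc_L\eta_y)r+\langle R_p,y_u-y^h\rangle .$$

Lemma 5.1 and (A3) yield

$$|\langle R_p,y_u\rangle|=|\langle R_p,y_u-i_hy_u\rangle|\le\tilde c_yc_SD(\|\bar u_h\|+r)h^2 .$$

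With $e=y^h-\bar y_h$, the relations $\langle R_p,\bar y_h\rangle=\langle R_y,\bar p_h\rangle=0$ yield

$$\langle R_p,y^h\rangle=(\bar y_h-y_d,e)+\big((f[y^h,\bar y_h]-q_h)e,\bar p_h\big)\le D\eta_y+\tfrac12K\eta_y^2 .$$

By (8.1), it follows that $j(u)-j(\bar u_h)\ge\tilde\pi(r)>0$. Hence a minimizer of $j$ over $B_r$ has distance less than $r$ from $\bar u_h$. $\square$

Part (a) contains Theorems 7.4 and 7.5 of [11] with their printed hypothesis, and it extends the quadratic growth to all of $B_r$. Parts (b) and (c) are Theorem 7.1 of [11] in its two corrected forms. As in [11], existence does not require the hypothesis of (a).

**9. Example.** The example in [11, Section 8] has $\Omega=(0,1)^2$, $A=-\Delta$, $f(y)=y^3$, $\nu=0.1$, $[a,b]=[-0.1,0.5]$ and $y_d=8\sin\pi x_1\sin\pi x_2-4$, with $h=\sqrt2/100$. For illustration we insert the constants and discrete norms reported there, which we have not recomputed. They give $m_h>0$, so (3.2) holds with $\delta=0.1$. They also give

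$$\varepsilon<0.0028,\qquad\omega(0.029)<10^{-4},\qquad\delta'(0.6)>0.089 .$$

Theorem 7.1(i) thus applies with $r=0.029$, compared with the radius $0.1202$ in [11]. Since $B_{0.6}=U_{ad}$, part (ii) shows that this minimizer is the only stationary control and is globally optimal. Here the replacement $a_3^*\approx5.4$ is smaller than the reported $a_3\approx9.2$.
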